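# Hierarchies and the convergence of imitation

Claude

*Autonomous unpublished manuscript*

**Keywords:** imitation, reference network, convergence, hierarchy, Nash equilibrium

## Abstract

We determine the directed reference networks on which simultaneous imitation of the most successful player leads to an imitation equilibrium in every finite game. They are exactly the networks that we call hierarchies. In a hierarchy players form teams, and teams look up a chain of command with one or two heads. No level is skipped, apart from one explicit exception at a pair of heads. In a game without payoff ties, $n$ players in a hierarchy who always imitate reach equilibrium within $n(n-1)/2$ periods, and this bound is attained. On every other network they cycle in some two-strategy game. We also characterize the networks that guarantee convergence when ties favor the status quo. Finally, we add innovation. In large potential games play converges to an approximate Nash, imitation equilibrium on any hierarchy with communities of bounded size, provided that players refer to sufficiently similar players and may always keep their strategy.

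## 1 Introduction

A player who imitates needs to know little about the game she is playing. She looks at a group of people and copies whoever has done best. It is therefore natural to ask when the pattern of who looks at whom is enough, by itself, to make play settle down.

Cartwright (2003a) gives a sufficient condition. If the reference network has a clustering coefficient of one, then imitation converges in every game. Such a network consists of disjoint cliques, together with outsiders who each watch part of one clique. He shows by one example that some condition is needed, and by another that his condition is not necessary. In this paper we find the condition that is both necessary and sufficient.

The condition turns out to concern rank rather than clustering. Call a maximal set of players with a common reference group a team. In a *hierarchy* each team has at most one superior team. It watches itself and the next few teams above it, and its superior sees everyone that it sees further up. At the top stands either a single team or two teams that watch each other. Hierarchies can be arbitrarily deep, and need contain no triangle and no reciprocated link.

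Theorem 1 shows that when all players in a hierarchy copy according to a common ranking, play changes at most $n(n-1)/2$ times, even if the ranking is chosen afresh each period. Theorem 2, our main result, shows that hierarchies are the only networks on which imitation converges in every game. There is thus no middle ground: a network either has a universal quadratic bound or cycles in some game with two strategies. One consequence is that a strongly connected network guarantees convergence if and only if it has at most two distinct reference groups.

We then turn to Nash equilibrium. Cartwright's theorem on imitation with innovation in large coordination games assumes a symmetric network, and he remarks that a predominantly symmetric one is still required if this is weakened. Theorem 3 shows that in large potential games no symmetry is needed. A hierarchy with bounded communities suffices if players refer to sufficiently similar players and may always keep their strategy. An appendix treats imitation in which ties favor the status quo, and again replaces a sufficient condition of Cartwright by an exact one.

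The model is that of Cartwright (2003a), which builds on Selten and Ostmann (2000); see also Cartwright (2003b, 2007). Most other work restricts the game. Nowak and May (1992) and Eshel, Samuelson and Shaked (1998) study particular games on lattices and circles. Ramazi, Riehl and Cao (2022) and Sakhaei, Maleki and Ramazi (2022) prove convergence of asynchronous imitation on general networks when payoffs reward coordination. Hasheminejad and Ramazi (2023) treat mixed populations playing coordination games on sparse trees. They count runs of equal strategies along a path, and our proof of Theorem 1 uses a count of the same kind.

The closest mathematical precedent that we know is due to East, Gadouleau and Mitchell (2017). They study the semigroup generated by the arcs of a digraph, which in our terms lets one player at a time copy any neighbor. They show that it is $\mathcal L$-trivial exactly when every out-degree is at most one and no cycle is longer than two. Our condition reduces to theirs when nobody refers to more than one other player. The work here lies in larger reference groups, where choices are tied together by a common ranking of payoffs.

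Section 2 sets out the model. Section 3 characterizes the convergent networks, Section 4 adds innovation and Section 5 concludes.

## 2 The model

There is a player set $N=\{1,\dots,n\}$ and a finite strategy set $S$ with at least two elements. A *state* is a vector $\sigma\in S^N$. A *game* gives each player a payoff function $u_i:S^N\to\mathbb R$. It is *without ties* if no two players have the same payoff in any state.

### 2.1 Reference network

A *reference network* $R$ gives each player $i$ a *reference group* $R_i\subset N$ with $i\in R_i$. If $j\in R_i$ we say that $i$ *refers to* $j$. Inclusions are weak throughout.

A *team* is a maximal set of players with the same reference group. We write $R_T$ for the reference group of team $T$, and note that $T\subset R_T$. A *block* is a strongly connected component of the network, and a *community* is a weakly connected component. Every team lies within one block. A block is *closed* if none of its members refers to anyone outside it.

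### 2.2 Imitation heuristic

A *success example* of player $i$ in state $\sigma$ is a member of $R_i$ whose payoff is highest in $R_i$. Player $i$ is *content* if all her success examples play $\sigma_i$.

In each period all players choose simultaneously and independently, with probabilities that depend only on the previous state. An *imitation heuristic* is any such rule under which

1. the strategy of each success example is chosen with positive probability, and
2. a content player keeps her strategy.

Under *pure imitation* a player always chooses the strategy of a success example. Other heuristics allow discontented players to delay or to make mistakes.

An *imitation equilibrium* is a state in which everyone is content. A dynamic *converges* if it almost surely reaches such a state from every initial state. Since the state space is finite, it is enough that one can always be reached with positive probability.

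**Convergent network:** A network is *convergent* if the dynamic converges for every strategy set, every game and every imitation heuristic.

### 2.3 Rankings

A *ranking* $\succ$ is a strict linear order on $N$. We write $[j,k,\dots]$ for a ranking with $j$ first, $k$ second and so on, the unlisted players following in any order.

Given a ranking, player $i$ *copies* the highest ranked member $b(i)$ of $R_i$. This takes state $\sigma$ to the state $\sigma^\succ$ with $\sigma^\succ_i=\sigma_{b(i)}$. The step is a *move* if $\sigma^\succ\ne\sigma$. A *ranked path* is a sequence of such steps, in which the ranking may vary.

**Lemma 1:** (a) If $\sigma$ is not an imitation equilibrium, then some ranking consistent with the payoffs at $\sigma$ gives a move. This move has positive probability under every imitation heuristic.

(b) If a ranked path with strategy set $S$ has infinitely many moves, then pure imitation cycles in some game on $S$ without ties.

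**Proof:** (a) Some player $i$ has a success example $j$ with $\sigma_j\neq\sigma_i$. Rank the players by payoff, placing $j$ first among those who earn $u_j(\sigma)$. Then everyone copies a success example, and $i$ copies $j$.

(b) The path contains a cycle of moves through distinct states. At each of these states, assign payoffs that order the players according to the ranking used there. At other states assign any distinct payoffs. ■

## 3 The dynamics of imitation

### 3.1 Hierarchies

A *chain of command* assigns to some of the teams a *superior*, which is another team, in such a way that there is no cycle of three or more teams. The *line* of $T$ is the list $T^0=T,T^1,\dots,T^d$ obtained by taking superiors until there is none or a team would be repeated.

A line ends either in a *sole head*, which has no superior, or in two *joint heads*, each the superior of the other. Teams that are not heads are *followers*.

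**Hierarchy:** A network is a *hierarchy* if it has a chain of command under which every team $T$ satisfies the following.

- **H1.** $R_T\subset T^0\cup\dots\cup T^d$.
- **H2.** If $T$ has a superior, then $R_T$ meets $T^1$ and $R_T\setminus T\subset R_{T^1}$.
- **H3.** If $R_T$ meets $T^m$ and $0<l<m$, then $T^l\subset R_T$. There is one exception: if $T^l=P$ and $T^m=Q$ are joint heads and $Q\subset R_P$, it is only required that $P\setminus R_Q\subset R_T$.

Some consequences will be used below. The blocks of a hierarchy are the followers, the sole heads and the unions of two joint heads. Each community has one sole head or one pair of joint heads.

Joint heads have different reference groups, so together they contain at least three players. For the same reason the set $P\setminus R_Q$ in the exception is not empty. Hence a team that refers to the second joint head on its line also refers to the first.

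**Example 1:** The *chain* has $R_i=\{i,i+1\}$ for $i<n$ and $R_n=\{n\}$. It is a hierarchy. More generally, arrange the players in a rooted tree and let each refer to herself and her $k$ nearest ancestors, or to all of them if there are fewer. This is a hierarchy for every $k$. ♦

**Example 2:** Let $R_1=\{1,2,4\}$, $R_2=\{2,3,4\}$, $R_3=\{3,4\}$ and $R_4=\{4\}$. This is not a hierarchy, because player 1 skips player 3. It becomes one if she adds player 3 or drops player 4. ♦

**Example 3:** Let $R_1=R_2=\{1,2,3\}$, $R_3=\{2,3\}$ and $R_4=\{1,3,4\}$. This is a hierarchy with joint heads $P=\{1,2\}$ and $Q=\{3\}$. Player 4 has superior $P$ and uses the exception in H3. ♦

### 3.2 Convergence in a hierarchy

**Theorem 1:** In a hierarchy with $n$ players, every ranked path has at most $n(n-1)/2$ moves. In particular, in a game without ties pure imitation reaches an imitation equilibrium within $n(n-1)/2$ periods. For every $n$, this bound is attained on the chain in a game with two strategies.

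**Proof:** Communities evolve separately and $\sum_k\binom{n_k}{2}\le\binom{\sum_k n_k}{2}$, so we may assume that there is one community. Let $C$ be the union of its heads and let $c=|C|$.

Members of a team $T$ copy the same player $b(T)$. So after the first period every team is unanimous. Until the final count we consider only periods that start with unanimous teams.

*Step 1: the heads.* A sole head copies one of its own members and never changes strategy.

Joint heads $P,Q$ copy members of $C$. We cannot have both $b(P)\in Q$ and $b(Q)\in P$, as each of these two players would then rank above the other. So either both heads copy from their own team, or they agree in the next period. Once they agree, neither changes again. Thus the heads change strategy in at most one period.

*Step 2: copying preserves order.* Fix a follower $T$ with line $T^0,\dots,T^d$, and let $T^e$ be the first head on this line. For $l<e$ put $x=b(T^l)$ and $y=b(T^{l+1})$. We claim:

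(a) If $x\notin T^l$, then $y\succeq x$.

(b) The team of $y$ comes no earlier on the line than the team of $x$, except possibly when $x,y\in C$ and the joint heads copy the same player.

Claim (a) follows from H2. For (b), suppose that the team of $y$ comes earlier. By H1 it comes after $T^l$. So $x\notin T^l$, and (a) gives $y\succ x$. Hence $y\notin R_{T^l}$.

By H3 the exception must apply, with $y\in P$, $x\in Q$, $R_P=C$ and $P\setminus R_Q\subset R_{T^l}$. Now $x$ ranks at least as high as every member of $P\setminus R_Q$, and $y$ ranks higher still. The highest ranked member of $C$ therefore lies in $R_Q$, and both heads copy her.

*Step 3: a decreasing count.* List the strategies of $T^0,\dots,T^e$ in positions $0,\dots,e$. A *break* is a pair of adjacent entries that differ. Let $\beta_T$ be the number of breaks, plus $c-1$ if there are joint heads and they disagree. We show that $\beta_T$ never rises, and that it falls whenever $T$ changes strategy.

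Suppose that one list is obtained by reading another at a nondecreasing sequence of positions. Then it has no more breaks than the other. It has strictly fewer if their first entries differ, since a break before the first position read is lost. There are three cases.

- *All of $C$ plays one strategy.* Give every member of $C$ position $e$. By (b), the new list reads the old one at nondecreasing positions.

- *The heads disagree both before and after the period.* Then $b(T^e)\in T^e$, and the exception in (b) does not occur. Again the new list reads the old one at nondecreasing positions. The term $c-1$ is present on both sides.

- *The heads disagree before the period and agree after it.* Let $p$ be the lowest ranked member of $T^e$. Extend the old list by the old strategies of the members of $C$ ranked above $p$, in increasing order of rank. At most $c-1$ entries are added, so the extended list has at most $\beta_T$ breaks.

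  By (b), the teams among $T^0,\dots,T^e$ that copy a member of $C$ form a final segment. Each of them refers to some member of $T^e$, and so copies $p$ or someone ranked above $p$. By (a), the ranks of the players they copy are nondecreasing. The new list therefore reads the extended list at nondecreasing positions, and the term $c-1$ disappears.

This proves the assertion about $\beta_T$.

*Step 4: the total.* There are at most $n-c$ follower teams. Order them by increasing $e$. The $k$th has $e\le k$, and so changes strategy at most $k+c-1$ times. The number of periods in which a follower changes is thus at most
$$\sum_{k=1}^{n-c}(k+c-1)=\binom n2-\binom c2 .$$

It remains to allow for the first period and, with joint heads, the period in which a head changes. With joint heads $\binom c2\ge3$. With a sole head and $c\geq2$ we have $\binom c2\geq1$.

Now let $c=1$. If every team is a singleton, then the first period needs no separate allowance. Otherwise there are at most $n-2$ follower teams, and the sum is smaller by at least one. This proves the bound. In a game without ties pure imitation follows a ranked path, and it moves in every period until it reaches an equilibrium.

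*Step 5: sharpness.* Take the chain with two strategies. In a state that is not unanimous, let $k$ be the least index with $\sigma_k\ne\sigma_{k+1}$. Give player $k+1$ the highest payoff, and let the other payoffs decrease with the index.

Only player $k$ switches. The sum of the indices $i$ with $\sigma_i\neq\sigma_{i+1}$ then falls by exactly one. In an alternating initial state this sum is $n(n-1)/2$. ■

### 3.3 Forks

The simplest obstacle to convergence is a player who can be pulled in two directions by players who never change. Fix two strategies $A$ and $B$.

**Fork:** A *fork* consists of a set $E\subset N$, an assignment of $A$ or $B$ to each member of $E$, a player $i\notin E$ and two rankings $\succ_A,\succ_B$ such that

1. under both rankings, each member of $E$ copies a member of $E$ with the same assigned strategy, and
2. player $i$ copies a member of $E$ assigned $A$ under $\succ_A$, and one assigned $B$ under $\succ_B$.

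No assumption on incentives can repair a fork, as the next result shows.

**Proposition 1:** Suppose that $R$ has a fork, and let $(u_j)$ be any game. There is a game without ties of the form $u'_j(\sigma)=u_j(\sigma)+g_j(\sigma_{-j})$, and an initial state, from which no imitation heuristic ever reaches an imitation equilibrium.

**Proof:** Let $r_j(\sigma)$ be the position of $j$, counted from the bottom, in $\succ_B$ if $\sigma_i=A$ and in $\succ_A$ otherwise. Put $g_j=M(r_j-r_i)$, where $M$ exceeds the difference between any two payoffs of the original game. Then $g_i=0$ and every other $g_j$ depends only on $\sigma_i$. The new payoffs order the players according to $r$.

In any state that agrees with the assignment on $E$, all members of $E$ are content and $i$ is not. Play never leaves this set of states. ■

**Lemma 2:** A network without a fork has the following properties.

- **P1.** If $j,k\in R_i$, then $j\in R_k$ or $k\in R_j$.
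- **P2.** If $j,k\in R_i$ and $j\notin R_k$, then $R_j\subset R_i\cup R_k$.

**Proof:** If P1 fails, then $i,j,k$ are distinct. Assign $A$ to $j$ and $B$ to $k$. The rankings $[j,k]$ and $[k,j]$ give a fork.

If P2 fails, take $l\in R_j\setminus(R_i\cup R_k)$. Then $i,j,k,l$ are distinct. Assign $A$ to $j$ and $l$, and $B$ to $k$. The rankings $[l,j,k]$ and $[l,k,j]$ give a fork. ■

### 3.4 Main result

Forks are not the only obstacle. Strategies can also circulate within a closed block, as they do around a directed triangle. The next lemma deals with all such cases at once. Its proof examines a state in which disagreement can be maintained but can no longer be rearranged.

**Lemma 3:** Suppose that no ranked path with two strategies has infinitely many moves. Then every closed block contains at most two teams.

**Proof:** Play in a closed block does not depend on the other players, so we may assume that the block is $N$. If everyone refers to everyone, there is one team. Suppose not.

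Call $(a,b)$ a *split pair* of $\sigma$ if $a\notin R_b$ and $\sigma_a\ne\sigma_b$. Call a state *split* if it has a split pair. Start from a split state and make moves to split states for as long as possible. By hypothesis this process stops, at a split state $\sigma$ from which no move leads to a split state.

Let $(a,b)$ be any split pair of $\sigma$. Under a ranking $[a,b,\dots]$ both $a$ and $b$ copy themselves, so the resulting state is split. Therefore no such ranking changes $\sigma$.

Call a player *mixed* if both strategies occur in her reference group. A mixed player $i$ must refer to $a$ or to $b$. Otherwise take $j\in R_i$ with $\sigma_j\ne\sigma_i$, and the ranking $[a,b,j]$ changes her strategy.

Also, anyone who refers to $a$ must play $\sigma_a$, and anyone who refers to $b$ but not to $a$ must play $\sigma_b$. Thus, for every split pair $(a,b)$:

$$\begin{gathered}\text{mixed players using }\sigma_a\text{ refer to }a;\\ \text{mixed players using }\sigma_b\text{ refer to }b\text{ and not to }a.\end{gathered}\tag{1}$$

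In fact every player is mixed. Suppose that some player $y$ is not. By strong connectivity, some player $y'$ using $\sigma_y$ refers to a player $x$ using the other strategy. Then $y'$ is mixed and $(x,y)$ is a split pair. This contradicts (1).

Now fix a split pair $(a,b)$. Let $X$ be the set of players using $\sigma_a$, and $Y$ the set using $\sigma_b$. By (1), nobody in $Y$ refers to $a$. So $(a,y)$ is a split pair for every $y\in Y$, and by (1) all members of $Y$ refer to one another.

If one member of $Y$ does not refer to some $x\in X$, then by (1) no member of $Y$ does. So all members of $Y$ have the same reference group.

If some member of $X$ does not refer to some member of $Y$, then the same argument shows that all members of $X$ have the same reference group, and we are done.

Otherwise $Y\subset R_x$ for every $x\in X$. Suppose that $x,x'\in X$ and $x\notin R_{x'}$. Under $[x,b]$, player $x$ keeps her strategy and player $x'$ switches. This is a move to a state with split pair $(x,x')$, which is impossible. So every member of $X$ has reference group $N$. ■

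**Lemma 4:** If a network has no fork, and every closed block contains at most two teams, then it is a hierarchy.

**Proof:** *Step 1: a block that is not closed is a team.*[^1] Let $D$ be such a block. Suppose that $i\in D$ refers to $z\notin D$ and to $j\in D$. Player $z$ refers to nobody in $D$. So P1 gives $z\in R_j$, and P2 gives $R_j\cap D\subset R_i$.

Following paths within $D$, the first conclusion shows that all members of $D$ refer to the same outsiders. The second then shows that they all refer to the whole of $D$.

*Step 2: leaning.* Let $C=P\cup Q$ be a closed block with two teams. Call a ranking *separating* if $b(P)\in P$ and $b(Q)\in Q$. This property depends only on the order within $C$. Separating rankings exist: since $R_P\ne R_Q$, we may name the teams so that some $p\in P$ is not in $R_Q$, and take $[p,q]$ with $q\in Q$.

Let $T$ be a team outside $C$ for which $Z=R_T\cap C$ is not empty. The highest ranked member of $Z$ belongs to the same team under every separating ranking. For otherwise we could take two separating rankings that differ in this respect and move $C$ to the top of both. Assigning $A$ to $P$ and $B$ to $Q$ would then give a fork. We say that $T$ *leans* to the team in question.

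Suppose that $T$ leans to $P$. Then $Z$ meets $P$, and we claim that

$$Z\subset R_P,\tag{2}$$

$$\text{if }Z\text{ meets }Q\text{ and }p\in P\setminus Z,\text{ then }p\in R_Q\text{ and }Q\subset R_P.\tag{3}$$

If $q\in Z\setminus R_P$, then $[q,p]$ is separating for any $p\in P$, and it puts $q$ first in $Z$. This proves (2).

For (3), take $q\in Z\cap Q$. If $p\notin R_Q$, then $[p,q]$ is separating. If there is some $q'\in Q\setminus R_P$, then $q'\notin Z$ by (2), and $[q',p,q]$ is separating. Either ranking puts $q$ first in $Z$, a contradiction.

*Step 3: superiors.* A closed block with one team is made a sole head. The teams of a closed block with two teams are made joint heads. Conditions H1 to H3 are immediate for heads.

Let $T$ be any other team. By Step 1 it is a block. Among the blocks that meet $R_T\setminus T$, choose one, $D$, that cannot be reached from any of the others. If $j\in R_T\cap D$ and $k\in R_T\setminus(T\cup D)$, then $j\notin R_k$. So P1 gives $k\in R_j$.

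If $D$ is a team, make it the superior of $T$. Then H2 holds. Otherwise $D$ is a closed block with two teams, and so $R_T\setminus T\subset D$. In this case make the team to which $T$ leans its superior. Then H2 holds by (2).

A follower cannot be reached from its superior, so the only cycles of superiors are the pairs of joint heads. Condition H1 follows from H2 by induction down each line.

*Step 4: leaning is inherited.* Suppose that a follower $T$ refers to a closed block $C=P\cup Q$, and that $T^1$ lies outside $C$. By H2, $T^1$ also refers to $C$. We claim that $T$ and $T^1$ lean to the same head.

Suppose instead that $T^1$ leans to $P$ and $T$ leans to $Q$. Take $j\in R_T\cap T^1$. Assign $A$ to $P\cup\{j\}$ and $B$ to $Q$. Let $\succ_B$ be a separating ranking with $C$ at the top, and obtain $\succ_A$ from it by moving $j$ to first place. With any $i\in T$, this is a fork.

*Step 5: H3 for followers.* We use induction on the length of the line. Let $k\in R_T\cap T^m$ and $0<l<m$.

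If $T^l$ and $T^m$ are joint heads, then $T$ leans to $T^l$ by Steps 3 and 4. So (3) gives H3, including its exception.

Otherwise $T^l$ is a follower, and therefore so is $T^1$. Player $k$ refers to nobody in $T^1\cup T^l$. We have $T^l\subset R_{T^1}$: this is trivial if $l=1$, and if $l>1$ it follows by induction because $k\in R_{T^1}$. Applying P2 with $j\in R_T\cap T^1$ gives
$$T^l\subset R_{T^1}\subset R_T\cup R_k .$$
Hence $T^l\subset R_T$. ■

[^1]: Digraphs with property P1 are called locally out-semicomplete. The propagation of outside links in this step is standard for them; see Bang-Jensen, Huang and Prisner (1993).

We can now state our main result.

**Theorem 2:** For any reference network $R$ the following are equivalent.

1. $R$ is convergent.
2. Pure imitation converges on $R$ in every two-strategy game without ties.
3. $R$ is a hierarchy.

**Proof:** Statement 1 clearly implies statement 2.

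Assume statement 2. By Proposition 1 there is no fork. By Lemmas 1(b) and 3, every closed block contains at most two teams. Lemma 4 then gives statement 3.

Assume statement 3. From any state, make the moves provided by Lemma 1(a) for as long as possible. Each has positive probability, and by Theorem 1 they must end. They can end only at an imitation equilibrium. ■

### 3.5 Discussion

Two special cases are worth recording.

**Corollary 1:** A strongly connected network is convergent if and only if it has at most two distinct reference groups. A symmetric network is convergent if and only if it is a disjoint union of cliques.

**Proof:** A strongly connected network is a single closed block. It is a hierarchy exactly when it has one team or two. In a symmetric network, P1 says that referring is transitive. Conversely, disjoint cliques are sole heads. ■

Convergence can be tested in polynomial time. One builds the chain of command as in Step 3 of Lemma 4, using a single separating ranking for each pair of heads. The network is convergent exactly when this construction succeeds and satisfies H1 to H3.

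Cartwright's networks with clustering coefficient one are hierarchies in which every follower is a single player directly below a sole head. He suggests that a coefficient close to one should also favor convergence. As a guarantee over all games this is false. Deleting one reciprocal link from a large complete network violates P1, through the mechanism of his own Example 1. By contrast, the chain has no triangles at all and is convergent.

How much depends on everyone revising at once? Convergence on a hierarchy holds for every heuristic, and so does the failure caused by a fork. By Lemmas 2 and 4, the classification is therefore the same under every heuristic for symmetric networks, and for networks whose closed blocks contain at most two teams. The latter include all networks with no directed cycle through two or more players.

The remaining case can depend on the heuristic. Call a dynamic *hesitant* if in every state every player keeps her strategy with positive probability.

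**Example 4:** Let $R_1=\{1,2\}$, $R_2=\{2,3\}$ and $R_3=\{1,2,3\}$. This closed block has three teams, so pure imitation cycles in some game. Hesitant imitation, however, converges in every game.

At each state that is not an equilibrium, take the move of Lemma 1(a). We may let any subset of the players carry it out.

- If player 3 agrees with nobody, then either she switches or, being ranked first, she is copied by player 2. After that one switch she agrees with someone.
- If $\sigma_2=\sigma_3\ne\sigma_1$, then either player 1 switches, giving unanimity, or player 3 copies player 1, giving the next case.
- If $\sigma_1=\sigma_3\ne\sigma_2$, then either player 2 switches, or she is ranked first and both others copy her. Either way unanimity can be reached. ♦

## 4 Adding innovation

Fix $\varepsilon>0$. An *innovation opportunity* for player $i$ is a strategy $s$ with $u_i(s,\sigma_{-i})>u_i(\sigma)+\varepsilon$. Under an *innovation heuristic*, a player with no such opportunity keeps her strategy. A player who has opportunities takes at least one of them with positive probability.

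In the *imitation with innovation dynamic*, player $i$ uses an innovation heuristic with probability $\lambda_i\in(0,1)$ and an imitation heuristic otherwise. The dynamic is hesitant if, for instance, attempts to innovate sometimes fail. A *Nash, imitation $\varepsilon$-equilibrium* is an imitation equilibrium in which nobody has an innovation opportunity. Such states are absorbing.

### 4.1 Potential games

A game is a *potential game* (Monderer and Shapley 1996) if there is a function $\Phi$ such that every unilateral change of strategy alters $\Phi$ by exactly the change in the mover's payoff. We use two further quantities.

**Influence:** The game has *influence at most $\gamma$* if a change of strategy by one player alters any other player's payoff by at most $\gamma$.

**Dissimilarity:** The game and network have *dissimilarity at most $\delta$* if $|u_i(\sigma_j,\sigma_{-i})-u_j(\sigma)|\le\delta$ for every state $\sigma$ and every $j\in R_i$. That is, a player who alone adopts the strategy of someone she refers to earns about what that person was earning.

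Imitation can lower the potential. The point of the next proof is that in a hierarchy it can do so only a bounded number of times for each innovation.

**Theorem 3:** Let $R$ be a hierarchy in which every community has at most $U$ players. Consider a potential game with influence at most $\gamma$ and dissimilarity at most $\delta$, where
$$U^3(\delta+U\gamma)<2\varepsilon .$$
Then every hesitant imitation with innovation dynamic converges almost surely to a Nash, imitation $\varepsilon$-equilibrium.

**Proof:** For a community $G$, let $\rho_G(\sigma)$ be the largest number of moves in a ranked path on $G$ that starts from the restriction of $\sigma$ to $G$. By Theorem 1, $0\le\rho_G<U^2/2$. Put
$$\Psi(\sigma)=\Phi(\sigma)-\frac{2\varepsilon}{U^2}\sum_G\rho_G(\sigma).$$
It suffices to show that from any state that is not a Nash, imitation $\varepsilon$-equilibrium, some transition of positive probability raises $\Psi$.

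Suppose that a player has an innovation opportunity. With positive probability she takes one while everyone else stays put. Then $\Phi$ rises by more than $\varepsilon$. Only one $\rho_G$ changes, and it rises by less than $U^2/2$. So $\Psi$ rises.

Otherwise some community $G$ contains a player who is not content. With positive probability $G$ makes the move of Lemma 1(a) while everyone else stays put. Then $\rho_G$ falls by at least one.

A player $i$ who switches in this move copies a player $j$ with $u_j(\sigma)\ge u_i(\sigma)$. Acting alone, she would therefore lose at most $\delta$. Carry out the switches one at a time. The $k$th switch lowers $\Phi$ by at most $\delta+2(k-1)\gamma$. There are at most $U$ switches, so $\Phi$ falls by at most
$$U(\delta+U\gamma)<2\varepsilon/U^2 .$$
Again $\Psi$ rises. ■

### 4.2 Large games

We recall the framework of Wooders, Cartwright and Selten (2001), as used by Cartwright (2003a). Each player has an attribute in a compact metric space. A *pregame* specifies a player's payoff as a function of her attribute, her strategy, and the number of other players with each attribute who use each strategy.

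The *large game property* requires that for every $\theta>0$ there is some $\kappa>0$ such that, in all sufficiently large populations, a player's payoff changes by less than $\theta$ if either

1. every attribute is moved by less than $\kappa$, or
2. a fraction less than $\kappa$ of the other players change strategy.

**Corollary 2:** Fix a pregame with the large game property, $\varepsilon>0$ and $U$. There are $\eta$ and $\kappa>0$ with the following property. Take any induced potential game with more than $\eta$ players. Take any hierarchy with communities of at most $U$ players, in which each player refers only to players whose attributes are at distance less than $\kappa$ from her own. Then every hesitant imitation with innovation dynamic converges almost surely to a Nash, imitation $\varepsilon$-equilibrium.

**Proof:** Choose $\theta>0$ with $U^3(2+U)\theta<2\varepsilon$, and take the corresponding $\kappa$. In a large enough population, influence is at most $\theta$.

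Let $j\in R_i$ with $j\neq i$, and let $\tau=(\sigma_j,\sigma_{-i})$. Players $i$ and $j$ use the same strategy at $\tau$. If their attributes were exchanged, player $i$ would therefore earn exactly $u_j(\tau)$. Hence $|u_i(\tau)-u_j(\tau)|<\theta$. Also $|u_j(\tau)-u_j(\sigma)|\le\theta$. So dissimilarity is at most $2\theta$, and Theorem 3 applies. ■

Corollary 2 complements Cartwright's Theorem 2 and does not contain it. It assumes a potential and hesitation, where he assumes a coordination condition on total payoffs. In return it needs no symmetry, no clustering and no lower bound on the size of reference groups.

Some restriction on the network is still needed. Suppose that $R$ has a fork, and apply Proposition 1 to the zero game with $M$ small. The result is a potential game with arbitrarily small influence and dissimilarity. Nobody ever has an innovation opportunity, and from a suitable initial state play never reaches an imitation equilibrium.

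## 5 Conclusion

With simultaneous revision, the networks on which imitation converges in every game are exactly the hierarchies. They allow long chains of one-way observation, but any group of players who can all reach one another must consist of one team or two. The same structure bounds the amount of imitation that one innovation can set off, which gives convergence to approximate Nash equilibrium in large potential games under the conditions of Section 4.

Two questions remain. We have not classified closed blocks with three or more teams under hesitant imitation, and Example 4 shows that the answer there is different. We also do not know whether hesitation can be dropped from Theorem 3.

## 6 Appendix: the imitation heuristic with inertia

Under the *imitation heuristic with inertia* of Selten and Ostmann (2000) and Cartwright (2003a), a player is *satisfied* if at least one top earner in her reference group plays her strategy. A satisfied player keeps her strategy. Any other player adopts the strategy of each top earner in her reference group with positive probability. An *imitation equilibrium with inertia* is a state in which everyone is satisfied.

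Ties can now keep a team divided, and so a further condition is needed.

**Condition I:** Whenever $i,j,k$ are distinct and $j,k\in R_i$, at least one of the following holds.

1. $k\in R_j\subset R_i$.
2. $j\in R_k\subset R_i$.
3. Players $j$ and $k$ refer to each other, and $R_j\setminus R_i=R_k\setminus R_i$ consists of a single player.

Cartwright's Theorem A1 assumes a clustering coefficient of one and a transitive network. His networks are hierarchies in which the first alternative always holds.

**Theorem A1:** Every imitation heuristic with inertia converges almost surely to an imitation equilibrium with inertia, in every game, if and only if the network is a hierarchy that satisfies Condition I.

**Proof:** *Necessity.* In games without ties, inertia makes no difference. So by Theorem 2 the network is a hierarchy. It therefore has no fork and satisfies P1.

Suppose that Condition I fails at $i,j,k$. By P1 we may assume that $k\in R_j$. Then $R_j\setminus R_i$ is not empty. We construct two-strategy games, in which all unspecified payoffs are zero.

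First suppose that $j\notin R_k$. Take $l\in R_j\setminus R_i$. Let $j$ and $l$ play $A$, and let $k$ play $B$. Pay 1 to both $k$ and $l$. In addition, pay 2 to $j$ when $\sigma_i=B$.

Next suppose that $j\in R_k$. Since the second and third alternatives fail, there are distinct players $l\in R_j\setminus R_i$ and $m\in R_k\setminus R_i$. Let $j$ and $l$ play $A$, and let $k$ and $m$ play $B$. Pay 1 to $l$, to $m$, and to whichever of $j$ and $k$ does not play $\sigma_i$.

In both cases the players whose strategies were specified are always satisfied, and $i$ never is.

*Sufficiency.* Consider the following behavior, which has positive probability. In each team, all unsatisfied members adopt the same strategy of a top earner. They choose one that is already used in the team whenever this is possible. Resolve any remaining choice by a fixed rule.

If no equilibrium can be reached from some state, then this behavior leads to a cycle in which someone switches in every period. We derive a contradiction.

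The number of strategies used in a team never rises. It falls whenever a member of a divided team switches. So on the cycle, a team either never switches or is unanimous throughout.

Two joint heads cannot both switch on the cycle. If they did, both would be unanimous. One head switches only if a member of the other earns strictly more than all its own members. So they cannot switch in the same period, and after one switch they agree forever.

We can therefore choose a team $T$ that switches on the cycle, while no other team on its line does. Fix $i\in T$. Let $s_1,\dots,s_r$ be the strategies that she successively adopts, with indices taken modulo $r$. Let $j_t$ be a top earner from whom she takes $s_t$. Since $T$ is unanimous, $j_t\notin T$. By H1, player $j_t$ plays $s_t$ throughout the cycle.

Consider the period in which $i$ goes from $s_t$ to $s_{t+1}$. Player $j_t$ is satisfied in this period. Hence one of the following holds.

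- (α) $j_{t+1}\notin R_{j_t}$.
- (β) Some $l_t\in R_{j_t}$ plays $s_t$ and earns at least as much as $j_{t+1}$.

In case (β) we have $l_t\notin R_i$, for otherwise $i$ would be satisfied. By H1, player $l_t$ then lies on the line of $T$ but outside $T$. So she plays $s_t$ throughout the cycle.

Suppose that (α) holds for some $t$. Condition I gives $j_t\in R_{j_{t+1}}\subset R_i$. This rules out (β) at $t+1$, and so (α) holds for every $t$. Thus each $j_{t+1}$ refers to $j_t$, but not conversely.

It follows that all the $j_t$ lie in one block, with consecutive ones in different teams. A block has at most two teams, so $R_{j_t}=R_{j_{t+2}}$. But $j_{t+1}$ belongs to the second of these sets and not to the first, a contradiction.

So (β) holds for every $t$, and no $R_{j_t}$ is contained in $R_i$. The third alternative of Condition I must then hold for $j_t$ and $j_{t+1}$, which gives $l_t=l_{t+1}$. This is impossible, because these players use different strategies throughout the cycle. ■

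## References

[1] Bang-Jensen, J., J. Huang and E. Prisner, 1993, In-tournament digraphs, *Journal of Combinatorial Theory, Series B*, 59: 267-287.

[2] Cartwright, E., 2003a, Learning to play approximate Nash equilibria in games with many players, Warwick Economic Research Paper 671.

[3] Cartwright, E., 2003b, Imitation and the emergence of Nash equilibrium play in games with many players, Warwick Economic Research Paper 684.

[4] Cartwright, E., 2007, Imitation, coordination and the emergence of Nash equilibrium, *International Journal of Game Theory*, 36: 119-135.

[5] East, J., M. Gadouleau and J.D. Mitchell, 2017, Structural aspects of semigroups based on digraphs, arXiv:1704.00937.

[6] Eshel, I., L. Samuelson and A. Shaked, 1998, Altruists, egoists, and hooligans in a local interaction model, *American Economic Review*, 88: 157-179.

[7] Hasheminejad, N. and P. Ramazi, 2023, Equilibration of coordinating imitation and best-response dynamics, arXiv:2306.03243.

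[8] Monderer, D. and L.S. Shapley, 1996, Potential games, *Games and Economic Behavior*, 14: 124-143.

[9] Nowak, M.A. and R.M. May, 1992, Evolutionary games and spatial chaos, *Nature*, 359: 826-829.

[10] Ramazi, P., J. Riehl and M. Cao, 2022, The lower convergence tendency of imitators compared to best responders, *Automatica*, 139: 110185.

[11] Sakhaei, N., Z. Maleki and P. Ramazi, 2022, Equilibration analysis and control of coordinating decision-making populations, arXiv:2201.04185.

[12] Selten, R. and A. Ostmann, 2000, Imitation equilibrium, mimeo.

[13] Wooders, M., E. Cartwright and R. Selten, 2001, Social conformity and equilibrium in pure strategies in games with many players, University of Warwick working paper 589.
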